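\documentclass[journal]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,noend,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Vc}{\mathcal{V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Non-negative projectors and exact positive\\ model reduction via a trace argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the theorem of Cortese, Grigoletto, Ticozzi and Ferrante that characterizes the subspaces of $\Rb^n$ admitting a projector with non-negative full-rank factors, and thereby the positive systems that can be restricted to their reachable space by non-negative maps. We give a short, self-contained proof: delete the redundant rows of a basis matrix, and bound the number of remaining rows by the trace of the projector. No theory of monotone matrices, structure theorem or change of basis is needed. The argument uses only the non-negativity of the projector, rather than that of its factors, and it also shows how to test the condition with $n$ linear feasibility problems.
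\end{abstract}

\section{Introduction}
When the state of a linear model collects concentrations, populations or probabilities, a useful reduced model should keep these quantities non-negative \cite{farina}. Discarding the unreachable part of a system preserves its input-output behaviour, but may introduce negative entries in its matrices. Cortese, Grigoletto, Ticozzi and Ferrante \cite{cgtf} asked when this step can be carried out with non-negative reduction maps. Their main result \cite[Theorems 2 and 3]{cgtf} is the following criterion. An $m$-dimensional subspace of $\Rb^n$ admits a projector with non-negative full-rank factors exactly when any basis matrix has $m$ rows of which all its rows are non-negative combinations.

The proof in \cite{cgtf} goes through monotone matrices \cite{mangasarian} and the structure of non-negative matrices with a non-negative inverse \cite{berman}. Closely related results are older. Flor \cite{flor} described all non-negative idempotent matrices, and Jameson and Pinkus \cite{jameson} characterized the finite-dimensional ranges of positive projections in normed lattices. The row condition itself occurs in the work of Abramovich, Aliprantis and Polyrakis \cite{aap} on lattice-subspaces, as the existence of a \emph{fundamental set of indices}.

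Here we prove the criterion by counting. After the redundant rows of a basis matrix have been deleted, each remaining row accounts for at least one unit of the trace of a non-negative projector. That trace is $m$, so at most $m$ rows remain. The factors of the projector play no role. The fact that they can be dispensed with also follows from \cite{flor} or \cite{aap}, so our contribution is the proof, for which we know no earlier source.

One limit of the simplification should be stated at once. If the factors are given, a folklore computation cuts the route of \cite{cgtf} down to about the length of our proof. Against that shortcut we do not save lines: we remove the intermediate structure lemma and the change of basis, and we need a weaker hypothesis.

Section \ref{sec:proj} contains the whole proof. Section \ref{sec:rpmr} draws the consequences for model reduction, and Section \ref{sec:comp} compares the argument with the earlier ones.

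\subsection{Notation}
All matrices are real, and inequalities between them are entrywise. We write $I_n$ for the identity matrix, $\im(V)$ for the column space of $V$, and $\tr$ for the trace. As in \cite{cgtf}, $J^\dag$ stands for a left inverse of $J$, which need not be the Moore--Penrose one. A \emph{basis matrix} of an $m$-dimensional subspace $\Vc\subseteq\Rb^n$ is a matrix $V\in\Rb^{n\times m}$ with $\im(V)=\Vc$. A \emph{projector onto} $\Vc$ is a matrix $\Pi$ with $\Pi^2=\Pi$ and $\im(\Pi)=\Vc$. A \emph{selection matrix} $S\in\Rb^{r\times n}$ consists of $r$ distinct rows of $I_n$, so that $SV$ consists of the corresponding rows of $V$. Empty sums are zero, and empty matrices are allowed.

\section{Non-negative projectors}\label{sec:proj}

\subsection{Preliminaries}
We use two properties of the trace: $\tr(XY)=\tr(YX)$, and the trace of a projector equals the dimension of its image. We also borrow a term from the theory of positive linear dependence \cite{davis,wets}.

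\begin{definition}[Frame]
A \emph{frame} of a matrix $V$ is a sub-matrix $V_0=SV$, with $S$ a selection matrix, such that $V=KV_0$ for some $K\geq0$ and no row of $V_0$ is a non-negative combination of its other rows.
\end{definition}

Every matrix has a frame. Start from all the rows and, for as long as possible, delete one that is a non-negative combination of the others still present. No deletion changes the set of non-negative combinations of the rows.

\subsection{Characterization of their images}
The equivalence of conditions 1) and 3) below is \cite[Theorem 2]{cgtf}.

\begin{theorem}\label{thm:main}
For a subspace $\Vc\subseteq\Rb^n$ of dimension $m$, the following are equivalent:
\begin{enumerate}
\item some projector onto $\Vc$ has the form $JJ^\dag$, with $J,J^\dag\geq0$ and $J^\dag J=I_m$;
\item some projector $\Pi$ onto $\Vc$ is non-negative;
\item every basis matrix $V$ of $\Vc$ can be brought by a permutation matrix $P$ to the form
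\[
PV=\left[\begin{array}{c}V_0\\ \hline V_1\end{array}\right],
\]
with $V_0\in\Rb^{m\times m}$ invertible and $V_1V_0^{-1}\geq0$.
\end{enumerate}
When they hold, any frame of $V$ can be taken as $V_0$.
\end{theorem}

\begin{proof}
($3\Rightarrow1$) As in \cite{cgtf}, take one basis matrix $V$ and set $J=VV_0^{-1}$ and $J^\dag=[\,I_m\;\;0\,]P$. Both are non-negative, $J^\dag J=I_m$, and $\im(J)=\Vc$.

($1\Rightarrow2$) Take $\Pi=JJ^\dag$.

($2\Rightarrow3$) Let $V_0=SV$ be any frame of $V$, with rows $v_1,\dots,v_r$, and write $V=KV_0$ with $K\geq0$. The non-negative matrix $M=S\Pi K$ satisfies $MV_0=S\Pi V=V_0$, that is,
\begin{equation}\label{eq:row}
(1-M_{ii})\,v_i=\sum_{j\neq i}M_{ij}\,v_j,\qquad i=1,\dots,r.
\end{equation}
Hence $M_{ii}\geq1$, since otherwise $v_i$ would be a non-negative combination of the other rows. Now $KSV=V$ and the columns of $\Pi$ lie in $\im(V)$, so $KS\Pi=\Pi$. Therefore
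\begin{equation}\label{eq:trace}
r\leq\tr(S\Pi K)=\tr(KS\Pi)=\tr(\Pi)=m.
\end{equation}
Since $V=KV_0$ has rank $m$, it follows that $V_0$ is square and invertible. Then $VV_0^{-1}=K\geq0$, and it suffices to let $P$ move the rows of $V_0$ to the top.
\end{proof}

\subsection{Testing the condition}
The proof shows that one frame of one basis matrix decides the question. If the frame has more than $m$ rows, \eqref{eq:trace} excludes a non-negative projector. Otherwise it is square and invertible, and $J=VV_0^{-1}=K$ and $J^\dag=S$ are non-negative factors.

Algorithm \ref{alg} finds a frame in a single pass, because a row that is not redundant when examined cannot become so after further deletions. It solves $n$ linear feasibility problems, whereas \cite[Algorithm 1]{cgtf} examines up to $n!/(n-m)!$ choices of rows. Computing frames by linear programming is classical \cite{wets}, and a polynomial-time test for fundamental sets of indices was given in \cite{pownuk}.

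\begin{algorithm}[ht]
\caption{Non-negative factors by row deletion}\label{alg}
Take a basis matrix $V\in\Rb^{n\times m}$ of $\Vc$\;
Set $F=\{1,\dots,n\}$\;
\For{$i=1,\dots,n$}{
\If{row $i$ of $V$ is a non-negative combination of the rows indexed by $F\setminus\{i\}$}{
Remove $i$ from $F$\;}}
Let $S$ select the rows indexed by $F$\;
\eIf{$|F|=m$}{
Return $J=V(SV)^{-1}$ and $J^\dag=S$\;}{
Report that no projector onto $\Vc$ is non-negative\;}
\end{algorithm}

\section{Robust positive model reduction}\label{sec:rpmr}
Let $\Sigma=(A,B,C)$ denote the system
\[
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),
\]
with $x(k)\in\Rb^n$. It is \emph{positive} if $A,B,C\geq0$. Its \emph{reachable space} $\Rc$ is spanned by the columns of the matrices $A^kB$, $k\geq0$, and we put $q=\dim\Rc$. Two systems are \emph{equivalent} if they have the same coefficients $CA^kB$ for all $k\geq0$. The following question is \cite[Problem 2]{cgtf}.

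\begin{problem}\label{prob}
Given a positive system $\Sigma$ of order $n$, find $d<n$ and non-negative matrices $J\in\Rb^{n\times d}$, $J^\dag\in\Rb^{d\times n}$ with $J^\dag J=I_d$ for which $\Sigma'=(J^\dag AJ,\,J^\dag B,\,CJ)$ is equivalent to $\Sigma$.
\end{problem}

Such a reduction is called robust because $\Sigma'$ stays positive under any perturbation that keeps $A,B,C$ non-negative.

\subsection{Reduction to the reachable space}
We now recover \cite[Theorem 3]{cgtf}. The requirement $q<n$ in its last assertion is implicit there.

\begin{theorem}\label{thm:rpmr}
Let $\Sigma$ be a positive system. A projector $JJ^\dag$ onto $\Rc$ with $J,J^\dag\geq0$ and $J^\dag J=I_q$ exists if and only if $\Rc$ satisfies condition 3) of Theorem \ref{thm:main}. For any such projector, $\Sigma'$ is positive, reachable and equivalent to $\Sigma$. In particular, if $q<n$, its factors solve Problem \ref{prob}.
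\end{theorem}

\begin{proof}
The first assertion is Theorem \ref{thm:main} for $\Vc=\Rc$. The matrices of $\Sigma'$ are products of non-negative matrices. Since $JJ^\dag A^kB=A^kB$ for all $k\geq 0$, induction on $k$ gives
\begin{equation}\label{eq:markov}
(J^\dag AJ)^kJ^\dag B=J^\dag A^kB.
\end{equation}
Thus the reachable space of $\Sigma'$ is $J^\dag\Rc=\Rb^q$. Multiplying \eqref{eq:markov} on the left by $CJ$ shows that the coefficients of $\Sigma'$ are $CJJ^\dag A^kB=CA^kB$.
\end{proof}

\subsection{Reduction to a larger space}
When the test fails, \cite[Section IV]{cgtf} enlarges $\Rc$ to an algebra, which always admits a non-negative projector. The frame already computed gives an enlargement of least dimension. This is essentially the finite-dimensional case of a theorem of Polyrakis on minimal lattice-subspaces \cite{polyrakis}. We include it because it follows from the same identity \eqref{eq:row}.

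\begin{proposition}\label{prop:ext}
Let $\Sigma$ be a positive system, and let $V\geq0$ be a basis matrix of $\Rc$, formed for instance from columns of the matrices $A^kB$. Suppose that a frame $V_0=SV$ has $r$ rows. Then $r$ is the least rank of a non-negative projector whose image contains $\Rc$. It is attained by a projector with non-negative full-rank factors, and these solve Problem \ref{prob} if $r<n$.
\end{proposition}

\begin{proof}
Write $V=KV_0$ with $K\geq0$, representing each selected row by itself, so that $SK=I_r$. Then $KS$ is a projector of rank $r$ that fixes every vector of $\Rc$. The proof of equivalence in Theorem \ref{thm:rpmr} uses only this last property, so it applies to $J=K$ and $J^\dag=S$.

Conversely, let $\Pi\geq0$ satisfy $\Pi V=V$, and put $M=S\Pi K$. Identity \eqref{eq:row} still holds, so $M-I_r\geq0$ and $(M-I_r)V_0=0$. The rows of $V_0$ are non-negative, and none is zero because $V_0$ is a frame. Hence $M=I_r$, and $r=\rank(M)\leq\rank(\Pi)$.
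\end{proof}

\begin{example}
Let $A=C=I_5$ and
\[
B=\begin{bmatrix}1&0&0\\1&1&0\\1&0&1\\1&1&1\\2&1&1\end{bmatrix},
\]
so that $q=3$ and we may take $V=B$. The last row is the sum of the first and the fourth. The first four rows are the vertices of a square in the plane where the first coordinate equals $1$, so they form a frame. As $4>3$, no projector onto $\Rc$ is non-negative. Proposition \ref{prop:ext} nevertheless gives a robust reduction of order $4$.
\end{example}

\section{Comparison of the proofs: trace versus matrix structure}\label{sec:comp}
None of the results quoted in this section is used above. In each approach the work lies in deriving condition 3).

\subsection{Starting from non-negative factors}
The proof in \cite{cgtf} has four stages. The characterization of monotone matrices shows that the rows of $J$ generate the non-negative orthant. Then $m$ rows that generate it are extracted. The structure theorem for square non-negative matrices with a non-negative inverse shows that these rows, suitably ordered, form a diagonal matrix. Finally, a change of basis transfers the conclusion from $J$ to $V$.

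The first three stages establish a known lemma (see \cite{berman}): a non-negative matrix with a non-negative left inverse contains, as rows, positive multiples of all the unit vectors. The folklore shortcut mentioned in the introduction checks this lemma entrywise. For each $i$, choose $k_i$ with $J^\dag_{ik_i}J_{k_ii}>0$. For $j\neq i$, the equality $(J^\dag J)_{ij}=0$ forces $J_{k_ij}=0$. The rows $k_1,\dots,k_m$ are thus distinct and form a diagonal matrix $D$ with positive diagonal. Writing $V=JT$ with $T$ invertible gives $V_0=DT$ and $VV_0^{-1}=JD^{-1}\geq0$.

This is the shortest earlier argument we know for $1\Rightarrow3$. It depends on the zero entries of $J^\dag J$, so it does not apply to an unfactored projector. It also locates the rows through $J$ and $J^\dag$, which are the unknowns of the reduction problem. The trace argument chooses the rows from $V$ alone, which is why it also justifies Algorithm \ref{alg}.

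\subsection{Starting from a non-negative projector}
For $2\Rightarrow3$, the earlier routes known to us need a further theorem. One may factor $\Pi$ by means of Flor's normal form \cite{flor} and continue as above. Alternatively, one may show that the image of $\Pi$ is a lattice in the induced order and apply the characterization of lattice-subspaces in \cite{aap}. Relations \eqref{eq:row} and \eqref{eq:trace} replace either route in its entirety.

\section{Conclusion}
Counting the rows of a frame with a trace gives (i) the characterization in \cite{cgtf} of the subspaces that admit a projector with non-negative full-rank factors, and (ii) the fact that every subspace with a non-negative projector is of this kind. For a positive system, the same frame yields (iii) an exact robust reduction of least order among those whose projector fixes the reachable space. We make no claim of minimality among all solutions of Problem \ref{prob}, since these may also exploit unobservability.

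\begin{thebibliography}{11}

\bibitem{farina}
L.~Farina and S.~Rinaldi, \emph{Positive Linear Systems: Theory and Applications}. Wiley, 2000.

\bibitem{cgtf}
M.~Cortese, T.~Grigoletto, F.~Ticozzi, and A.~Ferrante, ``Robust, positive and exact model reduction via monotone matrices,'' arXiv:2406.11696, 2024.

\bibitem{mangasarian}
O.~L. Mangasarian, ``Characterizations of real matrices of monotone kind,'' \emph{SIAM Review}, vol.~10, pp.~439--441, 1968.

\bibitem{berman}
A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{flor}
P.~Flor, ``On groups of non-negative matrices,'' \emph{Compositio Math.}, vol.~21, pp.~376--382, 1969.

\bibitem{jameson}
G.~J.~O. Jameson and A.~Pinkus, ``Positive and minimal projections in function spaces,'' \emph{J. Approx. Theory}, vol.~37, pp.~182--195, 1983.

\bibitem{aap}
Y.~A. Abramovich, C.~D. Aliprantis, and I.~A. Polyrakis, ``Lattice-subspaces and positive projections,'' \emph{Proc. Roy. Irish Acad. Sect.~A}, vol.~94, pp.~237--253, 1994.

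\bibitem{davis}
C.~Davis, ``Theory of positive linear dependence,'' \emph{Amer. J. Math.}, vol.~76, pp.~733--746, 1954.

\bibitem{wets}
R.~J.-B. Wets and C.~Witzgall, ``Algorithms for frames and lineality spaces of cones,'' \emph{J. Res. Nat. Bur. Standards}, vol.~71B, pp.~1--7, 1967.

\bibitem{pownuk}
A.~M. Pownuk, ``Fast algorithm for finding lattice subspaces in $\Rb^n$ and its implementation,'' M.S. thesis, University of Texas at El Paso, 2014.

\bibitem{polyrakis}
I.~A. Polyrakis, ``Minimal lattice-subspaces,'' \emph{Trans. Amer. Math. Soc.}, vol.~351, pp.~4183--4203, 1999.

\end{thebibliography}

\end{document}
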